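\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.0cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,array,float}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}\floatstyle{plain}
\usepackage[most]{tcolorbox}
\newtcolorbox{glance}{colback=blue!3!white,colframe=blue!45!black,boxrule=0.5pt,
 fonttitle=\bfseries\small,title={At a glance},fontupper=\small}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\bp}{\mathbf p}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
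\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\seeapp}{\noindent\textit{See Appendix~\ref{app:proofs} for the proof.}\medskip}

\begin{document}
\title{The Logarithm in Bandit Tracking:\\ Multiscale Mirror Geometry, Minimax Switching Regret,\\ and the Exact Constant against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arm that has performed badly may later become the best one, and a bandit learner can notice this only by continuing to sample it. With $K$ arms, $T$ rounds and a comparator that switches $S$ times, the Exp3.S algorithm of 2002 has regret $O(\sqrt{SKT\ln(KT)})$, while the standard lower bound is $\Omega(\sqrt{SKT})$. This paper closes the gap for adaptive adversaries.

For all $K\ge2$ and $1\le S\le T$, the minimax switching pseudo-regret is of order
\[
 \min\Bigl\{T,\ \sqrt{SKT\ln\bigl(e+T/(SK)\bigr)}\Bigr\}.
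\]
In particular, the logarithm of the horizon is unavoidable even with two arms, one switch and a comparator fixed before play. When the adversary chooses the comparator online, we also find the leading constant. As $S$ and $T/(SK)$ grow, the minimax regret is $(\frac12+o(1))\sqrt{S(K-1)T\ln(T/(SK))}$, uniformly in $K$.

The algorithm rests on the design principle of the freely scaled Euler logarithm, in which different curvature exponents meet at a movable scale. The lower bounds use an adversary that keeps its likelihood ratios on a simple random walk and charges the learner for every step.
\end{abstract}

\section{Introduction}

Mirror descent reduces the design of a bandit algorithm to the choice of a geometry on the simplex. That choice can decide whether a regret bound contains a logarithm. Against a single best arm, entropy gives $O(\sqrt{KT\ln K})$~\cite{Auer2002}, whereas a power potential gives the optimal $O(\sqrt{KT})$~\cite{AB2010}. Against a comparator that switches $S$ times, the entropic algorithm Exp3.S gives $O(\sqrt{SKT\ln(KT)})$~\cite{Auer2002}. Can a better geometry, or any other algorithm, remove this logarithm too?

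Our starting point is Cichocki's study of the Euler logarithm~\cite{Cichocki2025}. It describes a separable potential $\sum_i\phi(p_i)$ by its \emph{gradient weight} $\omega(x)=x\phi''(x)$, and identifies $\sum_i1/\omega(p_i)$ as the variance term under bandit feedback. For the Euler potential,
\begin{equation}
 \omega(x)\ \propto\ |a|(\lambda x)^a+b(\lambda x)^b,\qquad a<0<b.
 \label{eq:euler}
\end{equation}
Small and large probabilities thus have separate exponents, and the free scale $\lambda$ places the transition between them. That paper lists recovery bounds for its own updates as future work. It does not study minimax switching regret.

\paragraph{Purpose of the paper.}
We use the freedom to choose an exponent in each range of probabilities to determine the price of tracking. A small gradient weight lets an abandoned arm return quickly, but it raises the variance. The best compromise keeps the weight flat on a window that ends near $1/K$. The logarithmic width of this window is about $\frac12\ln(T/(SK))$. We show that an adaptive adversary can make every algorithm pay for its full width.

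\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The minimax rate.} Theorem~\ref{thm:rate} determines the switching pseudo-regret against adaptive adversaries up to absolute constants, for all $K$, $S$ and $T$.
\item \textbf{The exact constant.} Theorem~\ref{thm:sharp} gives the asymptotic value of the game when the comparator is chosen online.
\item \textbf{An optimal geometry.} Algorithm~\ref{alg:md} attains both results with a gradient weight that has two movable transitions.
\item \textbf{An explicit adversary.} Section~\ref{sec:lower} derives both lower bounds from one construction with exact likelihood ratios.
\end{enumerate}

\paragraph{How the paper is organized.}
Section~\ref{sec:results} states the problem, the earlier bounds and the main theorems. Sections~\ref{sec:geometry} and~\ref{sec:md} develop the geometry and the algorithm. Section~\ref{sec:lower} builds the adversary and can be read independently of them. Section~\ref{sec:status} records the limits of the results, and Appendix~\ref{app:proofs} contains the longer proofs.

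\paragraph{Notation and scope.}
The integers $K\ge2$ and $1\le S\le T$ are known to the learner. We write
\begin{equation}
 d=K-1,\qquad N=\frac{T}{Sd},\qquad \Lambda=\ln(e+N).
 \label{eq:notation}
\end{equation}
For $T\ge SK$, the difference $\Lambda-\ln(T/(SK))$ is bounded by an absolute constant. Vectors are bold, $\mathbf e_i$ is a coordinate vector and $\mathbf 1$ is the all-ones vector.

\section{The switching problem and its minimax value}
\label{sec:results}
\begin{glance}
\textbf{Question.} How large is the regret of the best bandit algorithm against a switching comparator?\\
\textbf{Key idea.} Specify when the comparator is chosen: before play, during play, or in hindsight.\\
\textbf{Remember.} For $T\ge SK$ the first two notions have order $\sqrt{SdT\Lambda}$. The leading constant of the second is $1/2$.
\end{glance}

In round $t$ an adaptive adversary chooses $\bl_t\in[0,1]^K$, using the past actions and its own randomness. Without seeing $\bl_t$, the learner draws an arm $I_t$, and then observes only $\ell_{t,I_t}$. A comparator is a sequence of arms $c_1,\dots,c_T$ with $c_t\ne c_{t-1}$ for at most $S$ values of $t$. The regret is
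\[
 \Reg=\E\sum_{t=1}^T\bigl(\ell_{t,I_t}-\ell_{t,c_t}\bigr).
\]

\begin{definition}[Three comparator classes]
Take the infimum of $\Reg$ over learners of its supremum over adversaries and comparators. Denote the result by
\begin{itemize}[itemsep=1pt]
\item $R^{\rm fix}$ if the comparator is a deterministic sequence (the usual pseudo-regret);
\item $R^{\rm on}$ if the adversary secretly chooses $c_t$ together with $\bl_t$, with at most $S$ switches on every path;
\item $R^{\rm hind}$ if the comparator is chosen after the last round.
\end{itemize}
These values satisfy $R^{\rm fix}\le R^{\rm on}\le R^{\rm hind}$.
\end{definition}

\subsection{Established bounds}
Table~\ref{tab:known} lists the closest results. Exp3.S transfers the weight sharing of Herbster and Warmuth~\cite{HW1998} to bandits. Entropic mirror descent on a floored simplex is an alternative~\cite[Chapter~31]{LS2020}. Audibert and Bubeck~\cite{AB2010} proved $R^{\rm hind}=O(\sqrt{SKT\ln(eKT/S)})$. To our knowledge, the best previous lower bound on $R^{\rm fix}$ is the one obtained by repeating the static construction of~\cite{Auer2002} on $S$ blocks.

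\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.3}
\caption{Switching regret for known $S$ and $T\ge SK$.}\label{tab:known}
\begin{tabular}{lll}
\hline Source & Comparator & Bound\\\hline
Exp3.S~\cite{Auer2002} & fixed & $O(\sqrt{SKT\ln(KT)})$\\
Audibert and Bubeck~\cite{AB2010} & hindsight & $O(\sqrt{SKT\ln(eKT/S)})$\\
Static bound~\cite{Auer2002} on $S$ blocks & fixed & $\Omega(\sqrt{SKT})$\\
Theorem~\ref{thm:rate} & fixed or online & $\Theta(\sqrt{SKT\ln(e+T/(SK))})$\\
Theorem~\ref{thm:sharp}, as $S,N\to\infty$ & online & $(\frac12+o(1))\sqrt{S(K-1)T\ln(T/(SK))}$\\\hline
\end{tabular}
\end{table}

Two neighboring lines of work answer different questions. The first concerns unknown $S$. Marinov and Zimmert~\cite{MZ2021} rule out optimal adaptation to $S$ against adaptive adversaries; see also Qian and Wei~\cite{QW2026}. Zhang~\cite{Zhang2026} achieves it up to logarithms against oblivious adversaries. The second concerns logarithms in high-probability bounds on static regret~\cite{GL2016,BCC2026}. Our lower bounds hold in expectation and with $S$ known.

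\subsection{Main results}
\begin{theorem}[Minimax rate]\label{thm:rate}
There is an absolute constant $C$ such that, for all $K\ge2$ and $1\le S\le T$,
\[
 C^{-1}\min\{T,\sqrt{SdT\Lambda}\}\ \le\ R^{\rm fix}\ \le\ R^{\rm on}\ \le\ C\min\{T,\sqrt{SdT\Lambda}\}.
\]
\end{theorem}

\begin{theorem}[Exact constant]\label{thm:sharp}
As $\min\{S,N\}\to\infty$, uniformly in $K\ge2$,
\[
 R^{\rm on}=\Bigl(\frac12+o(1)\Bigr)\sqrt{SdT\Lambda}.
\]
\end{theorem}
\noindent\textit{Both theorems are assembled in Appendix~\ref{app:proofs} from the results of Sections~\ref{sec:geometry}--\ref{sec:lower}.}

\begin{corollary}[Optimality of the classical rate]
Fix $\alpha>0$. If $T/S\ge K^{1+\alpha}$, then $R^{\rm fix}$, $R^{\rm on}$ and $R^{\rm hind}$ all have order $\sqrt{SKT\ln(eKT/S)}$, with constants depending only on $\alpha$.
\end{corollary}
\begin{proof}
Here $N\ge(T/S)^{\alpha/(1+\alpha)}\ge1$. Hence $\ln(eKT/S)=O_\alpha(\Lambda)$ and $\sqrt{SdT\Lambda}=O(T)$. Combine Theorem~\ref{thm:rate} with the upper bound of~\cite{AB2010}.
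\end{proof}

\begin{remark}[Where the logarithm comes from]
With two arms and one switch, the minimax pseudo-regret is $\Theta(\sqrt{T\ln T})$. Without the switch it is $\Theta(\sqrt T)$~\cite{Auer2002}. With the switch and full information it is again $\Theta(\sqrt T)$, by online gradient descent~\cite{Zinkevich2003}. The logarithm therefore requires both switching and partial feedback.
\end{remark}

\section{A mirror geometry with two movable transitions}
\label{sec:geometry}
\begin{glance}
\textbf{Question.} Which gradient weight best balances variance against recovery?\\
\textbf{Key idea.} Add two powers in the curvature to protect very small probabilities. Add two powers in its reciprocal to let large probabilities move quickly.\\
\textbf{Remember.} The recovery cost is essentially the logarithmic width of the flat window between the two transitions.
\end{glance}

Fix a floor $0<\epsilon<1/K$, and let $\Delta_\epsilon$ be the set of probability vectors with all coordinates at least $\epsilon$. A positive continuous weight $\omega$ defines $\phi$ by $\phi''(x)=\omega(x)/x$ and $\phi(1)=\phi'(1)=0$. Put $F(\bp)=\sum_i\phi(p_i)$, and write $D_\phi$ and $D_F$ for the Bregman divergences. The \emph{variance} and the \emph{recovery cost} of $\omega$ are
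\begin{equation}
 V=\sup_{\bp\in\Delta_\epsilon}\sum_{i=1}^K\frac{1-p_i}{\omega(p_i)},\qquad
 W=\phi'(1)-\phi'(\epsilon)=\int_\epsilon^1\omega(x)\,\frac{\mathrm dx}{x}.
 \label{eq:VW}
\end{equation}
The main term of our regret bound will be proportional to $\sqrt{VW}$.

For two scales $\beta,\lambda>0$, we use
\begin{equation}
 \boxed{\ \omega(x)=\frac\beta x+\frac1{1+\lambda x},\qquad
 \phi'(x)=\beta\Bigl(1-\frac1x\Bigr)+\ln\frac{(1+\lambda)x}{1+\lambda x}.\ }
 \label{eq:omega}
\end{equation}
When $\beta\ll1/\lambda$, this weight has exponent $-1$ below $\beta$, exponent $0$ between $\beta$ and $1/\lambda$, and exponent $-1$ again above $1/\lambda$. Its components are classical: they belong to the logarithmic barrier and to the Bose--Einstein entropy. Stabilizing entropic updates with a small barrier is a device of Bubeck, Cohen and Li~\cite{BCL2018}.

The inequality $1/\omega(x)\le1+\lambda x$ and direct integration give
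\begin{equation}
 V\le d+\lambda,\qquad W\le\frac\beta\epsilon+\ln\Bigl(1+\frac1{\lambda\epsilon}\Bigr).
 \label{eq:VWbounds}
\end{equation}

\begin{lemma}[Stability for signed steps]\label{lem:stab}
Let $\omega$ be given by Eq.~\eqref{eq:omega}. If $p>0$, $0\le\rho<1$ and $|y|\le\rho\,\omega(p)$, then for every $x>0$,
\[
 y(p-x)-D_\phi(x\Vert p)\le\frac{y^2p}{2(1-\rho)\,\omega(p)}.
\]
\end{lemma}
\begin{proof}
Let $x\le p$. Since $\phi''$ decreases, $D_\phi(x\Vert p)\ge\frac12\phi''(p)(p-x)^2$. The left side is then at most $y^2/(2\phi''(p))$.

Let $x=(1+v)p$ with $v>0$. The function $s^2\phi''(s)=\beta+s/(1+\lambda s)$ increases, so $\phi''(s)\ge p\,\omega(p)/s^2$ for $s\ge p$. Integrating twice gives $D_\phi(x\Vert p)\ge p\,\omega(p)[v-\ln(1+v)]$. With $r=|y|/\omega(p)\le\rho$, the left side is at most
\[
 p\,\omega(p)\sup_{v\ge0}\bigl[rv-v+\ln(1+v)\bigr]
 =p\,\omega(p)\bigl[-r-\ln(1-r)\bigr]\le\frac{p\,\omega(p)\,r^2}{2(1-r)}.\qedhere
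\]
\end{proof}

\begin{remark}[Why the upper transition is placed in the reciprocal]
Entropy, Tsallis weights and the Euler weights~\eqref{eq:euler} are all convex functions of $\ln x$. Suppose $\epsilon\ge K^{-2}$. The interval $[\epsilon,1/(K^2\epsilon)]$ then lies in $[\epsilon,1]$ and has logarithmic midpoint $1/K$. For any such weight, Jensen's inequality gives $W\ge2\omega(1/K)\ln(1/(K\epsilon))$. The uniform vector gives $V\ge d/\omega(1/K)$. Hence $VW\ge2d\ln(1/(K\epsilon))$. With the tuning below, the weight~\eqref{eq:omega} asymptotically attains half of this value.
\end{remark}

\section{Tracking by mirror descent}
\label{sec:md}
\begin{glance}
\textbf{Question.} What regret does the geometry deliver?\\
\textbf{Key idea.} With step size $\eta$, a round costs about $\eta V/8$ and a switch costs at most $W/\eta$.\\
\textbf{Remember.} The scales can be placed so that $V\lesssim d$ and $W\lesssim\Lambda/2$, each up to a factor $1+o(1)$.
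\end{glance}

Algorithm~\ref{alg:md} is mirror descent on $\Delta_\epsilon$. Projection as a tracking mechanism goes back to~\cite{HW2001}. Centering the observed loss at $1/2$ follows Zimmert and Lattimore~\cite{ZL2019}.

\begin{algorithm}[ht]
\caption{\textsc{WindowMD}: bandit tracking with two movable transitions}\label{alg:md}
\small
\textbf{Input:} scales $\beta,\lambda>0$; step size $0<\eta<2\beta$; floor $0<\epsilon<1/K$.\\
\textbf{Output:} one arm per round.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Set $\bp_1=\mathbf 1/K$. For $t=1,\dots,T$, perform steps 2--4.
\item Draw $I_t\sim\bp_t$ and observe $\ell_{t,I_t}$.
\item Set $g_{t,i}=(\ell_{t,I_t}-\frac12)\bigl(\ind{I_t=i}/p_{t,i}-1\bigr)$ for every $i$.
\item Set $\bp_{t+1}=\arg\min_{\bp\in\Delta_\epsilon}\{\eta\langle\bg_t,\bp\rangle+D_F(\bp\Vert\bp_t)\}$, with the weight~\eqref{eq:omega}.
\end{enumerate}
\textbf{Guarantee:} Proposition~\ref{prop:upper} and Corollary~\ref{cor:tuning}.
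\end{algorithm}

\begin{proposition}[Switching regret of Algorithm~\ref{alg:md}]\label{prop:upper}
Put $\rho=\eta/(2\beta)$. For every adaptive adversary and every online comparator,
\begin{equation}
 \Reg\le\frac{(S+1)W}{\eta}+\frac{\eta VT}{8(1-\rho)}+K\epsilon T.
 \label{eq:upper}
\end{equation}
\end{proposition}
\seeapp

\begin{corollary}[Placing the scales]\label{cor:tuning}
Let $N\ge1$ and $\delta=\Lambda^{-1/3}$. The parameters
\[
 \eta=2\sqrt{\frac{S\Lambda}{dT}},\qquad \beta=\frac\eta\delta,\qquad \lambda=\delta d,\qquad \epsilon=\frac{\delta\eta}8
\]
are admissible and give
\[
 \Reg\le\Bigl(\frac12+\frac1{4S}+12\delta\Bigr)\sqrt{SdT\Lambda}.
\]
\end{corollary}
\begin{proof}
We have $1\le\Lambda\le2N$ and $d\eta=2\sqrt{\Lambda/N}$. Thus $\rho=\delta/2\le\frac12$ and $K\epsilon\le2d\epsilon\le1/\sqrt2$. Moreover, $\beta/\epsilon=8\delta\Lambda$ and $1/(\lambda\epsilon)=4\Lambda^{1/6}\sqrt N$. Equation~\eqref{eq:VWbounds} gives $V\le(1+\delta)d$ and
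\[
 W\le8\delta\Lambda+\ln5+\tfrac16\ln\Lambda+\tfrac12\Lambda\le\tfrac12(1+20\delta)\Lambda.
\]
In units of $\sqrt{SdT\Lambda}$, the three terms of Eq.~\eqref{eq:upper} are therefore at most $\frac14(1+\frac1S)(1+20\delta)$, $\frac14(1+3\delta)$ and $\frac12\delta$.
\end{proof}

\section{An adversary that charges for the whole window}
\label{sec:lower}
\begin{glance}
\textbf{Question.} Why can no algorithm avoid the logarithm?\\
\textbf{Key idea.} Make the gap of each arm inversely proportional to the evidence in its favor. Dismissing a new candidate then costs a harmonic sum.\\
\textbf{Remember.} The learner either pays this sum repeatedly or leaves candidates unresolved, and each unresolved candidate causes regret at a constant rate.
\end{glance}

\subsection{Levels, tickets and stages}
The adversary plays in \emph{stages}. At the start of a stage the comparator is at an arm called the \emph{leader}, whose identity we allow the learner to know. Every arm $j$ has an integer \emph{level} $k_j$, initially zero. The leader stays at level zero. At most one other arm is secretly \emph{marked}, and all remaining arms are \emph{ordinary}.

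An arm at level zero has loss $1/2$, and pulling it changes nothing. In each round, every arm at level $k\ge1$ draws an independent sign $\xi$, with the probabilities and losses of Table~\ref{tab:gadget}. If that arm is pulled, its level becomes $k+\xi$. The observed loss reveals the sign. A marked arm never falls to level zero.

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.6}
\caption{An arm at level $k\ge1$. The likelihood ratio of marked to ordinary is $(k+\xi)/k$.}\label{tab:gadget}
\begin{tabular}{lccc}
\hline & $\xi=+1$, loss $\frac1{2(k+1)}$ & $\xi=-1$, loss $1$ & Mean loss\\\hline
Ordinary & $\frac12$ & $\frac12$ & $\frac12+\frac1{4(k+1)}$\\
Marked & $\frac{k+1}{2k}$ & $\frac{k-1}{2k}$ & $\frac12-\frac1{4k}$\\\hline
\end{tabular}
\end{table}

A stage has $n$ numbered \emph{tickets}. One of them, chosen uniformly and kept secret, is the winner. Before each round the adversary may \emph{release} tickets, in numerical order, to arms other than the leader. A release raises the level of the receiving arm by one. If the ticket is the winner, that arm becomes marked and the comparator moves to it for the rest of the stage. The comparator therefore switches at most once per stage.

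The releases and the bounded duration $L$ of the stage are functions of the \emph{observed history}, meaning the actions and observed losses so far. The levels are then functions of this history too. Probabilistically, they are Shiryaev--Roberts change-point statistics~\cite{Shiryaev1963}, and the marked walk is the classical Doob transform of simple random walk conditioned to stay positive.

Let $\Prob_0$ and $\E_0$ refer to the same stage run with no winning ticket. We use the following notation, with round-$t$ quantities evaluated after the releases and before the pull:
\begin{itemize}[itemsep=1pt]
\item $n_t$ is the number of unreleased tickets, and $\Sigma_t=\sum_jk_j$;
\item $A_t$ is the number of arms at positive level, and $\kappa_t$ is the level of $I_t$;
\item $Q$ is the total number of releases, and $Q^\circ$ counts those made to an arm at level zero;
\item $\Sigma_{\rm end}$ is the final sum of levels, and $\Pi=\sum_{t\le L}\ind{\kappa_t\ge1}/(4(\kappa_t+1))$.
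\end{itemize}
Under $\Prob_0$, a pull changes the sum of levels by a mean-zero amount. Hence $\E_0\Sigma_{\rm end}=\E_0Q$.

\begin{lemma}[Exact change of measure]\label{lem:measure}
Fix any learner. At any moment of a stage, let $H$ be the observed history, $c$ the position of the comparator and $n'$ the number of unreleased tickets. Then
\begin{equation}
 \Prob(H,\ c=\text{leader})=\frac{n'}n\,\Prob_0(H),\qquad
 \Prob(H,\ c=j)=\frac{k_j}n\,\Prob_0(H)\quad(j\ne\text{leader}).
 \label{eq:measure}
\end{equation}
The regret incurred in the stage satisfies
\begin{equation}
 \Reg\ge\frac1{4n}\,\E_0\sum_{t\le L}\Bigl[A_t+\Bigl(\frac{n_t}{\kappa_t+1}-1\Bigr)\ind{\kappa_t\ge1}\Bigr].
 \label{eq:account}
\end{equation}
\end{lemma}
\begin{proof}
Give each ticket the weight $\Prob(H\mid\text{it is the winner})/\Prob_0(H)$. The learner's action probabilities cancel in this ratio, and an unreleased ticket has weight one. We claim that the tickets released to $j$ have total weight $k_j$. A release to $j$ adds one to both quantities. A pull of $j$ at level $k\ge1$ multiplies both by $(k+\xi)/k$. Nothing else changes either of them. This proves Eq.~\eqref{eq:measure}.

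Now use these weights, with the common factor $\Prob_0(H)/n$, to average the means in Table~\ref{tab:gadget}. The weighted mean of $\frac12-\ell_{t,c_t}$ is $\sum_{j:k_j\ge1}k_j/(4k_j)=A_t/4$. Given the action, the weighted mean of $\ell_{t,I_t}-\frac12$ is zero if $\kappa_t=0$. Otherwise it is
\[
 \frac{n_t+\Sigma_t-\kappa_t}{4(\kappa_t+1)}-\frac{\kappa_t}{4\kappa_t}\ \ge\ \frac14\Bigl(\frac{n_t}{\kappa_t+1}-1\Bigr).
\]
Sum over histories, actions and rounds.
\end{proof}

\begin{lemma}[The harmonic cost of dismissing candidates]\label{lem:harmonic}
For every learner and every integer $M\ge2$,
\[
 \E_0\Pi\ge\frac{\ln(M/2)}2\,\E_0Q^\circ-\frac{dM}2.
\]
\end{lemma}
\begin{proof}
Define
\[
 f(k)=\frac12\sum_{i=1}^{M-1}\frac{\min\{k,i\}}{i+1}.
\]
This function is nondecreasing, with $f(0)=0$, $f(1)\ge\frac12\ln(M/2)$ and $f\le M/2$. For $k\ge1$,
\[
 \frac{f(k+1)+f(k-1)}2-f(k)=-\frac{\ind{k<M}}{4(k+1)}.
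\]
The potential $\sum_jf(k_j)$ starts at zero and never exceeds $dM/2$. No release lowers it, and a release at level zero raises it by $f(1)$. Under $\Prob_0$, a pull at level $k\ge1$ lowers its conditional mean by at most $1/(4(k+1))$. Since $L$ is bounded, $dM/2\ge f(1)\E_0Q^\circ-\E_0\Pi$.
\end{proof}

\begin{remark}[The same window on both sides]
The convex function $-f$ has discrete curvature of order $1/k$ for $1\le k<M$, and none beyond. Its gradient weight is thus nearly flat on a window, as in Eq.~\eqref{eq:omega}. Level $k$ corresponds to a posterior probability of about $k/n$. Both constructions below take $M/n$ of order $1/K$.
\end{remark}

\subsection{Two release rules}
The first rule releases tickets on a fixed timetable. The comparator then does not depend on the learner.

\begin{proposition}[One switch at a time fixed in advance]\label{prop:fixed}
There is an absolute constant $N_0\ge3$ with the following property. If $T_1\ge N_0d$, there is a stage with deterministic releases and deterministic duration at most $T_1$ in which every learner has
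\[
 \Reg\ge\frac1{50}\sqrt{dT_1\ln(T_1/d)}.
\]
\end{proposition}
\seeapp

The second rule releases a ticket only when an arm has been dismissed. Every ticket then costs the learner a full harmonic sum.

\begin{proposition}[Charging for rounds and switches together]\label{prop:stage}
Let $1/\theta\ge20$ and $M$ be integers with $\theta\ln M\ge3$, and put $n=dM/\theta$. There is a stage with $n$ tickets and duration $1\le L\le\lceil n^2/d\rceil$ in which every learner has
\begin{equation}
 \Reg\ge(1-4\theta)\,\E\Bigl[\frac d{4n}\,L+\frac{n\ln M}2\,Z\Bigr].
 \label{eq:stage}
\end{equation}
Here $Z\in\{0,1\}$ indicates whether the comparator switches.
\end{proposition}
\seeapp

\begin{remark}[Interpretation]
Set $\eta=2/n$. Equation~\eqref{eq:stage} then charges $\eta d/8$ per round and $(\ln M)/\eta$ per switch. These are the prices in the upper bound~\eqref{eq:upper}, with $V=d$ and $W=\ln M$. The learner can influence which of the two budgets is spent faster, so the proof of Theorem~\ref{thm:sharp} adjusts $n$ after every stage.
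\end{remark}

\section{What is proved and what is not}
\label{sec:status}
The order of the regret is determined for fixed and online comparators at all parameter values. For hindsight comparators it is determined when $T/S\ge K^{1+\alpha}$. The lower bounds use adaptivity, because the levels depend on the learner's pulls. They make no assertion about oblivious adversaries.

The constant $1/2$ is proved exact for online comparators as $S$ and $N$ grow. For fixed comparators it is only an upper bound. We do not determine the leading constant for fixed comparators or for bounded $S$.

\section{Conclusions}
\paragraph{The logarithm belongs to the problem.}
Against adaptive adversaries, no algorithm removes the logarithm of the horizon from the switching bound of Exp3.S. For pseudo-regret, its correct argument is $T/(SK)$, the number of rounds per arm and per switch.

\paragraph{Movable transitions give the exact value.}
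A gradient weight with a flat window between two power regimes attains the asymptotic minimax regret against online comparators. The width of that window appears as a recovery cost for the learner and as a harmonic sum for the adversary.

\appendix
\section{Proofs of results in the main text}
\label{app:proofs}

\paragraph{Proof of Proposition~\ref{prop:upper}.}
Let $\bu_t=\epsilon\mathbf 1+(1-K\epsilon)\mathbf e_{c_t}\in\Delta_\epsilon$. Optimality of $\bp_{t+1}$ and the three-point identity give
\begin{equation}
 \eta\langle\bg_t,\bp_t-\bu_t\rangle\le D_F(\bu_t\Vert\bp_t)-D_F(\bu_t\Vert\bp_{t+1})
 +\bigl[\eta\langle\bg_t,\bp_t-\bp_{t+1}\rangle-D_F(\bp_{t+1}\Vert\bp_t)\bigr].
 \label{eq:threepoint}
\end{equation}
Let $\E_t$ condition on the past and on $(\bl_t,c_t)$. The vectors $\E_t\bg_t$ and $\bl_t$ differ by a multiple of $\mathbf 1$. Hence
\[
 \E_t\langle\bg_t,\bp_t-\bu_t\rangle=\langle\bl_t,\bp_t-\bu_t\rangle\ge\E_t\ell_{t,I_t}-\ell_{t,c_t}-K\epsilon.
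\]

We have $|\eta g_{t,i}|\le\eta/(2p_{t,i})\le\rho\,\omega(p_{t,i})$, so Lemma~\ref{lem:stab} applies to every coordinate. Also $\E_tg_{t,i}^2\le(1-p_{t,i})/(4p_{t,i})$. The conditional mean of the bracket in Eq.~\eqref{eq:threepoint} is therefore at most $\eta^2V/(8(1-\rho))$.

It remains to sum the divergences. Since $F$ is symmetric, $F(\bu_t)=F(\bu_{t-1})$. Thus
\[
 D_F(\bu_t\Vert\bp_t)-D_F(\bu_{t-1}\Vert\bp_t)
 =(1-K\epsilon)\bigl[\phi'(p_{t,c_{t-1}})-\phi'(p_{t,c_t})\bigr]\le W\,\ind{c_t\ne c_{t-1}}.
\]
Since $\bp_1$ is uniform, convexity gives
\[
 D_F(\bu_1\Vert\bp_1)=F(\bu_1)-F(\bp_1)\le\langle\nabla F(\bu_1),\bu_1-\bp_1\rangle\le W.
\]
The divergence terms thus sum to at most $(S+1)W$ on every path. Sum Eq.~\eqref{eq:threepoint}, take expectations and divide by $\eta$.\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:fixed}.}
Put $N_1=T_1/d$ and
\[
 J=\Bigl\lfloor\tfrac14\sqrt{N_1/\ln N_1}\Bigr\rfloor,\qquad B=\lfloor16dJ\ln(J/2)\rfloor,\qquad n=16dJ.
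\]
Take $N_0$ large enough that $J\ge3$. The stage consists of $J$ blocks of $B$ rounds, and $JB\le T_1$. Before each block, release one ticket to each of the $d$ arms other than the leader.

At all times $n_t\ge15dJ$. If $\kappa_t\le4dJ$, then $n_t-(\kappa_t+1)\ge10dJ\ge n/2$. In every case, therefore,
\[
 \frac{n_t}{\kappa_t+1}-1\ge\frac n{2(\kappa_t+1)}-\ind{\kappa_t>4dJ}.
\]
We have $\kappa_t\le\Sigma_t$ and $\E_0\Sigma_t\le dJ$. Markov's inequality gives $\Prob_0(\kappa_t>4dJ)\le1/4$. Equation~\eqref{eq:account} now yields
\begin{equation}
 \Reg\ge\frac1{4n}\E_0\sum_tA_t+\frac12\E_0\Pi-\frac{JB}{16n}.
 \label{eq:fixedsplit}
\end{equation}

Among the $dJ$ pairs of a non-leader arm and a block, let $X$ count those in which the arm ends the block at level zero. An arm that reaches zero stays there until the next release. Hence $\sum_tA_t\ge B(dJ-X)$.

Each counted pair outside the last block is followed by a release at level zero. The last block contributes at most $d$ pairs, and the first $d$ releases are also made at level zero. Hence $Q^\circ\ge X$.

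Put $x=\E_0X/(dJ)$. Lemma~\ref{lem:harmonic} with $M=J$ gives
\[
 \frac12\E_0\Pi\ge\frac{dJ}4\bigl(x\ln(J/2)-1\bigr)\ge\frac{Bx}{64}-\frac{dJ}4.
\]
Substituting in Eq.~\eqref{eq:fixedsplit},
\[
 \Reg\ge\frac{B(1-x)}{64}+\frac{Bx}{64}-\frac{dJ}4-\frac B{256}=\frac{3B}{256}-\frac{dJ}4.
\]
As $N_1\to\infty$, uniformly in $d$, we have $B=(2+o(1))\sqrt{dT_1\ln N_1}$ and $dJ=o(B)$. Since $3/128>1/50$, the claim holds for a sufficiently large $N_0$.\hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:stage}.}
Put $q=dM=\theta n$. Before each round, release one ticket to every non-leader arm at level zero. Thus $A_t=d$ and $Q^\circ=Q$. End the stage after the first round at whose end at least one of the following holds:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item at least $q$ tickets have been released;
\item the levels sum to at least $q$;
\item at least $n^2/d$ rounds have been played.
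\end{enumerate}
There are $d<q$ releases before the first round and at most one before each later round. Every played round therefore has $n_t\ge(1-\theta)n$, $\Sigma_t\le\theta n$ and $\kappa_t+1\le2\theta n$. It follows that
\[
 \frac{n_t}{\kappa_t+1}-1\ge(1-3\theta)\frac n{\kappa_t+1}.
\]
Lemmas~\ref{lem:measure} and~\ref{lem:harmonic} give
\[
 \Reg\ge\frac d{4n}\E_0L+(1-3\theta)\frac{\ln(M/2)}2\,\E_0Q-\frac q2.
\]

Whichever condition ends the stage, $q\le Q+\Sigma_{\rm end}+qdL/n^2$. Since $\E_0\Sigma_{\rm end}=\E_0Q$, we get $q/2\le\E_0Q+\theta d\,\E_0L/(2n)$. Together with $\theta\ln M\ge3>2+\ln2$, this gives
\[
 \Reg\ge(1-2\theta)\frac d{4n}\E_0L+(1-4\theta)\frac{\ln M}2\,\E_0Q.
\]

Finally, apply Eq.~\eqref{eq:measure} before each pull and at the end of the stage:
\[
 \E L=\E_0\sum_{t\le L}\frac{n_t+\Sigma_t}n\le(1+\theta)\E_0L,\qquad
 \E Z=\frac{\E_0\Sigma_{\rm end}}n=\frac{\E_0Q}n.
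\]
Substitution proves Eq.~\eqref{eq:stage}.\hfill$\square$

\paragraph{Concatenating stages.}
In the remaining proofs, each stage takes the current position of the comparator as its leader and draws a fresh winning ticket. Given everything that precedes the stage, the learner's continuation is a strategy for that stage. Propositions~\ref{prop:fixed} and~\ref{prop:stage} therefore apply conditionally. In any unused rounds, all losses equal $1/2$ and the comparator stays where it is.

\paragraph{Proof of Theorem~\ref{thm:rate}.}
Regret never exceeds $T$, and $T\le\sqrt{SdT\Lambda}$ when $N<1$. Together with Corollary~\ref{cor:tuning}, this proves the upper bound.

Suppose $N\ge2N_0$. Run $S$ stages of Proposition~\ref{prop:fixed} with $T_1=\lfloor T/S\rfloor\ge T/(2S)$. Averaged over the winning tickets, the regret is at least
\[
 \frac S{50}\sqrt{dT_1\ln(T_1/d)}\ge\frac1{50}\sqrt{\tfrac12SdT\ln(N/2)}\ge C^{-1}\sqrt{SdT\Lambda}.
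\]
Some choice of the winning tickets gives at least this average. The releases are deterministic, so this choice fixes the entire comparator sequence. The bound therefore holds for $R^{\rm fix}$.

Suppose $N<2N_0$. We use~\cite[Theorem~5.1]{Auer2002}: for every horizon $m$ there is a distribution on loss tables under which every learner has expected regret at least $\frac1{20}\min\{\sqrt{Km},m\}$ against the best single arm. Divide the horizon into $S$ blocks of lengths $m\le\lceil T/S\rceil\le(2N_0+1)K$, and draw an independent table for each. The best arms of the blocks form a comparator that is fixed once the tables are fixed. Hence $R^{\rm fix}\ge T/(20\sqrt{2N_0+1})$.\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:sharp}.}
Corollary~\ref{cor:tuning} gives the upper bound. For the lower bound, fix an integer $1/\theta\ge20$ and let $S$ and $N$ be large in terms of $\theta$ alone. Write $s$ and $\tau$ for the remaining numbers of switches and rounds, and put
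\[
 G(s,\tau)=\tfrac12\sqrt{d\Lambda s\tau}.
\]
As long as $s\ge\theta S$ and $\tau\ge\theta T$, run a stage of Proposition~\ref{prop:stage} with
\[
 n_*=\sqrt{\frac{d\tau}{\Lambda s}},\qquad M=\Bigl\lfloor\frac{\theta n_*}d\Bigr\rfloor,\qquad n=\frac{dM}\theta.
\]
Then replace $(s,\tau)$ by $(s-Z,\tau-L)$.

Since $n_*/d\ge\sqrt{\theta N/\Lambda}$, every such stage satisfies
\[
 \ln M\ge(1-\theta)\frac\Lambda2\ge\frac3\theta,\qquad (1-\theta)n_*\le n\le n_*.
\]
Moreover, $L\le\tau/(\Lambda s)+1\le\theta\tau$ and $Z\le1\le\theta s$. The proposition therefore applies, and neither budget is exceeded on any path.

Abbreviate $G=G(s,\tau)$ and put $z=L/\tau+Z/s\le2\theta$. The choice of $n_*$ gives
\[
 \frac d{4n}\ge\frac d{4n_*}=\frac G{2\tau},\qquad
 \frac{n\ln M}2\ge(1-\theta)^2\frac{n_*\Lambda}4=(1-\theta)^2\frac G{2s}.
\]
By Eq.~\eqref{eq:stage}, the conditional regret of the stage is at least $(1-6\theta)\,G\,\E z/2$. On the other hand,
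\[
 G-G(s-Z,\tau-L)\le G\bigl(1-\sqrt{1-z}\bigr)\le\frac{Gz}2(1+z)\le(1+2\theta)\frac{Gz}2.
\]
The conditional regret is thus at least $1-8\theta$ times the expected decrease of $G$.

There are at most $T$ stages, so these decreases telescope in expectation. When the procedure stops, $s<\theta S$ or $\tau<\theta T$, and hence $G(s,\tau)\le\sqrt\theta\,G(S,T)$. Every learner therefore has
\[
 \Reg\ge(1-8\theta)(1-\sqrt\theta)\cdot\tfrac12\sqrt{SdT\Lambda}.
\]
None of the size requirements depended on $K$. Letting $\theta\to0$ completes the proof.\hfill$\square$

\end{document}
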